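\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dAN}{d_{\mathrm{AN}}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Affine normal descent without condition numbers]
{Affine Normal Descent Without Condition Numbers: A Sharp Affine-Invariant Convergence Rate}
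\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yau's affine normal descent (YAND) searches along the equi-affine normal of the current level set. Its known linear rate, due to Niu, Sheshmani and Yau, involves three Euclidean quantities: a smoothness constant, a strong convexity or Polyak--{\L}ojasiewicz constant, and a bound on the angle to the negative gradient. For objectives with elliptic level sets we replace all three by one affine invariant $\cT$, which measures by how much the affine normals miss the minimizer. For convex functions on $\R^{n+1}$, each step with exact line search multiplies the optimality gap by at most $1-(1+8\sqrt{n+2}\,\cT)^{-2}$. No quantitative control of the Hessian or of its variation is assumed beyond $\cT$. This inequality gives one-step termination on quadratics, local quadratic convergence, and linear convergence at a class of degenerate minimizers, and it extends to quasar-convex functions. The resulting complexity $O((1+n\cT^2)\log(1/\varepsilon))$ is sharp in every dimension once $\cT$ exceeds an absolute constant. Newton's method satisfies no bound of this kind: with exact line search it can be arbitrarily slow when $\cT=0$. The main tool is a gradient estimate for linear functions on convex hypersurfaces, proved by a two-point maximum principle.
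\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

An optimization method that ignores the choice of coordinates should have a convergence rate that ignores it too. For Newton's method such rates are known under self-concordance and related conditions \cite{NN,HKPGRT} and under stability of the Hessian \cite{KSJ}. For constrained problems they can be measured against the feasible set \cite{DN}. All of these conditions restrict how the objective changes from one level set to the next.

Affine normal descent is more invariant than such conditions. Its direction is computed from a single level set and is unaffected by the neighbouring ones. This suggests the following question.

\emph{Is the speed of affine normal descent controlled by the affine geometry of the individual level sets, with no smoothness or strong convexity constant?}

We study the problem
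\[
\min_{x\in\R^{n+1}}f(x),\qquad n\ge1,
\]
with minimizer $x^\star$ and optimal value $f^\star$. Cheng, Cheng and Yau \cite{CCY} proposed the affine normal as a search direction. Niu, Sheshmani and Yau \cite{NSY} developed it into the YAND algorithm and proved its convergence. Their best global rate is the following \cite[Section~7]{NSY}. Suppose that $f$ is $L$-smooth and is $\mu$-strongly convex or satisfies the Polyak--{\L}ojasiewicz (PL) inequality with constant $\mu$. Suppose also that the angle between each search direction and $-\nabla f$ is at most $\arctan T$. Then exact line search gives
\begin{equation}\label{eq:old}
f(x_{k+1})-f^\star\le\Bigl(1-\frac{\mu}{L(1+T^2)}\Bigr)\bigl(f(x_k)-f^\star\bigr).
\end{equation}
They also prove local quadratic convergence for suitable step sizes, and show that rates transfer under a fixed linear change of variables. Later work treats the computation of the direction \cite{NSY2} and an application to portfolio selection \cite{WNSY}.

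The proof of \eqref{eq:old} applies to any direction that satisfies the angle bound. It therefore never gives more than the corresponding bound for gradient descent. We prove a rate that uses the geometry of the affine normal. To each level set we attach an affine invariant $\cT$, its \emph{tilt} (Definition~\ref{def:tilt}). For convex $f$ with elliptic level sets we show that
\begin{equation}\label{eq:new}
\boxed{\quad
f(x_{k+1})-f^\star\le\Bigl(1-\frac{1}{(1+8\sqrt{n+2}\,\cT_k)^2}\Bigr)\bigl(f(x_k)-f^\star\bigr),\quad}
\end{equation}
where $\cT_k$ is the tilt of the level set through $x_k$.

If $f$ is strongly convex and the angle bound holds on that level set, then $\cT_k^2\le L(1+T^2)/\mu$ in every coordinate system. In that case the iteration count from \eqref{eq:new} is at most $O(n)$ times the count from \eqref{eq:old} under the best linear preconditioner. It can be smaller by an arbitrary factor, since the tilt can be bounded, or even zero, when $L/\mu$ is infinite in all coordinates. The dependence on $n$ is unavoidable.

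Our contributions are the following.
\begin{itemize}
\item We bound from below, in terms of $n$ and the tilt alone, how far every affine normal of a convex body penetrates into it (Theorem~\ref{thm:depth}).
\item We deduce \eqref{eq:new} and its extension to quasar-convex objectives (Theorem~\ref{thm:main}). Global linear and local quadratic convergence follow from this one geometric estimate.
\item We give a matching lower bound of order $n\cT^2\log(1/\varepsilon)$ for YAND, for all $n$ and all $\cT$ above an absolute constant (Theorem~\ref{thm:lower}).
\item We construct convex functions that YAND minimizes in one step and on which Newton's method with exact line search stalls for any prescribed number of steps (Theorem~\ref{thm:newton}).
\end{itemize}

Our hypotheses concern whole level sets, which must be convex and elliptic. The bound \eqref{eq:old} needs the angle condition only at the iterates and allows nonconvex level sets, and we do not improve it in that generality. Where both bounds apply they describe the same iterates, so one may take the better at each step. Table~\ref{tab:compare} compares the two.

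\begin{table}[ht]
\centering\footnotesize
\caption{Guarantees for YAND with exact line search on convex functions. Here $\varepsilon$ is the relative accuracy in function value.}\label{tab:compare}
\begin{tabular}{L{4.2cm}L{4.9cm}L{5.6cm}}
\toprule
&Niu--Sheshmani--Yau \cite{NSY}&This paper\\
\midrule
Parameters&$L,\mu,T$ (Euclidean)&$n,\cT$ (affine invariant)\\
Iterations&$\frac L\mu(1+T^2)\log\frac1\varepsilon$&$(1+8\sqrt{n+2}\,\cT)^2\log\frac1\varepsilon$\\
Factor on quadratics&depends on conditioning&$0$\\
Degenerate minimizers&no linear rate given&linear rate if $\cT<\infty$\\
Matching lower bound&not given&for $\cT$ above an absolute constant\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:tilt} defines the tilt and collects the identities we need. Section~\ref{sec:depth} proves the geometric estimate, and Section~\ref{sec:conv} applies it to YAND. Section~\ref{sec:sharp} contains the lower bound, and Section~\ref{sec:newton} the comparison with Newton's method.

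\section{Affine normal direction and tilt}\label{sec:tilt}

\subsection{Definitions}

By an \emph{ovaloid} we mean a convex body $K\subset\R^{n+1}$ whose boundary $M$ is a level set of a function $f$ that is $C^3$ near $M$, with $\nabla f$ nonzero and pointing outward. We also require every point of $M$ to be \emph{elliptic}, meaning that $\nabla^2f$ is positive definite on the tangent space.

At $x\in M$ choose an orthonormal frame with $e_{n+1}=\nabla f/\|\nabla f\|$. Let $[f^{ij}]$ be the inverse of the tangent block $[f_{ij}]_{i,j\le n}$ of the Hessian. Summing over repeated indices, put $\psi(X)=f^{ij}D^3f[e_i,e_j,X]$. The affine normal direction of \cite{CCY,NSY} is
\begin{equation}\label{eq:AN}
\dAN=\tau-e_{n+1},\qquad
\tau=f^{ij}\Bigl(f_{n+1,i}-\frac{\|\nabla f\|}{n+2}\,\psi(e_i)\Bigr)e_j .
\end{equation}
The angle bound in \eqref{eq:old} reads $\|\tau\|\le T$. By \eqref{eq:AN}, every multiple $d$ of $\dAN$ satisfies
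\begin{equation}\label{eq:ANinv}
\nabla^2f[d,X]=\frac{\langle\nabla f,d\rangle}{n+2}\,\psi(X)\qquad\text{for all }X\in T_xM .
\end{equation}

\begin{definition}[Tilt]\label{def:tilt}
Let $p$ be an interior point of an ovaloid $K$. For $x\in M$ set
\[
m=\langle\nabla f(x),x-p\rangle>0,\qquad
g=\frac{\nabla^2f(x)|_{T_xM}}{m},\qquad
d(x)=\frac{m}{\|\nabla f(x)\|}\,\dAN(x).
\]
Since $\langle\nabla f,d\rangle=-m$, the vector $V(x)=x+d(x)-p$ lies in $T_xM$. The \emph{tilt} of $K$ about $p$ is
\[
\cT(K,p)=\max_{x\in M}|V(x)|_g .
\]
\end{definition}

Thus the affine normal at $x$ meets the hyperplane through $p$ parallel to $T_xM$ at the point $p+V(x)$. The tilt measures this miss in the metric $g$, which is the classical centroaffine metric of $M$ about $p$.

\subsection{Centroaffine identities}

Place $p$ at the origin and let $D$ be the flat connection. Differentiating $\langle\nabla f,Y\rangle=0$ for a tangent field $Y$ gives
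\begin{equation}\label{eq:gauss}
D_XY=D'_XY-g(X,Y)\,x ,
\end{equation}
where $D'$ is a torsion-free connection on $M$. Let $D^g$ be the Levi-Civita connection of $g$, and put
\[
A_XY=D'_XY-D^g_XY,\qquad J=\sum_{i=1}^nA_{E_i}E_i
\]
for a $g$-orthonormal basis $(E_i)$. The symbols $\grad$, $\Hess$, $\Delta$, $\Ric$ and $\dist$ refer to $g$.

Up to normalization, $J$ is the Tchebychev field of $M$. The next identities are classical \cite{NS}. The Ricci inequality is of the type introduced by Calabi \cite{Calabi}; see \cite{LLS} for the centroaffine setting. We include a proof to fix the constants.

\begin{lemma}[Structure equations]\label{lem:structure}
The form $g(A_XY,Z)$ is totally symmetric, and
\begin{equation}\label{eq:JV}
J=\tfrac{n+2}{2}\,V .
\end{equation}
If $M$ is smooth, then for every linear function $\ell$ and every $g$-unit vector $E$,
\begin{gather}
\Hess\ell\,(X,Y)=\ell(A_XY)-\ell(x)\,g(X,Y),\label{eq:hess}\\
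\Ric(E,E)\ge|A_EE|_g^2-|J|_g\,|A_EE|_g .\label{eq:ric}
\end{gather}
\end{lemma}

\begin{proof}
\textbf{Step 1 (The cubic form).} Put $\beta(X)=\nabla^2f[x,X]/m$, so that $Xm=m\beta(X)$ for tangent $X$. By \eqref{eq:gauss},
\[
(D'_Xg)(Y,Z)=\frac{D^3f[X,Y,Z]}{m}-\beta(X)g(Y,Z)-\beta(Y)g(X,Z)-\beta(Z)g(X,Y).
\]
This is totally symmetric. Uniqueness of the Levi-Civita connection then gives $g(A_XY,Z)=-\frac12(D'_Xg)(Y,Z)$. Taking a trace, we find $2g(J,X)=(n+2)\beta(X)-\psi(X)$. On the other hand, \eqref{eq:ANinv} gives
\begin{equation}\label{eq:V}
g(V,X)=\beta(X)-\frac{\psi(X)}{n+2}.
\end{equation}
This proves \eqref{eq:JV}.

\textbf{Step 2 (Hessian and curvature).} We have $\Hess\ell(X,Y)=\ell(D_XY-D^g_XY)$, which is \eqref{eq:hess}. Since $D$ is flat, the curvature of $D'$ is $R'(X,Y)Z=g(Y,Z)X-g(X,Z)Y$. Also
\[
R'(X,Y)=R^g(X,Y)+(D^g_XA)_Y-(D^g_YA)_X+[A_X,A_Y].
\]
Taking skew-adjoint parts gives $R^g(X,Y)=R'(X,Y)-[A_X,A_Y]$. Hence
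\[
\Ric(E,E)=n-1+\sum_i|A_EE_i|_g^2-g(A_EE,J),
\]
and \eqref{eq:ric} follows on choosing $E_1=E$.
\end{proof}

\begin{remark}[Invariance]\label{rem:inv}
The decomposition \eqref{eq:gauss} determines $g$ and $J$ from $M$ and $p$ alone. By \eqref{eq:JV}, the tilt is independent of the defining function $f$ and invariant under all invertible affine maps. By the Blaschke--Deicke theorem \cite{Deicke}, a smooth ovaloid has zero tilt exactly when it is an ellipsoid centred at $p$.
\end{remark}

\section{How deep does the affine normal go?}\label{sec:depth}

To follow the affine normal far into $K$, we must control every supporting linear function along it. A Taylor expansion would need a bound on the whole cubic form $A$, whereas the tilt bounds only its trace. We use the fact that linear functions solve an elliptic equation on $M$ whose drift is this trace.

\subsection{A gradient estimate for linear functions}

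The following lemma has the form of the Cheng--Yau estimate \cite{CY}. The usual Bochner argument would differentiate $J$. We avoid this with a two-point maximum principle, a technique taken from Ishii--Lions \cite{IL}, Andrews--Clutterbuck \cite{AC} and Andrews--Xiong \cite{AX}. The additional ingredient is Step~3, which shows that the Ricci curvature is large and positive on average along the extremal geodesic. This keeps the coefficient of $a$ independent of $n$.

\begin{lemma}[Logarithmic gradient estimate]\label{lem:grad}
Let $K$ be a smooth ovaloid with $p=0$ in its interior, and suppose $|J|_g\le a$ on $M$. Let $0<\delta<1$, and let $\ell$ be a linear function with $\ell\le1-\delta$ on $K$. Then
\[
|\grad\log(1-\ell)|_g\le\max\bigl\{32a,\ 4\sqrt{n/\delta}\bigr\}\qquad\text{on }M .
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ne0$. Put $w=\log(1-\ell)$ and $h=\ell/(1-\ell)$, so that $-1<h\le1/\delta-1$. By \eqref{eq:hess},
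\begin{align}
\Hess w(X,X)+dw(X)^2&=dw(A_XX)+h\,g(X,X),\label{eq:w1}\\
\Delta w+|\grad w|_g^2&=dw(J)+nh .\label{eq:w2}
\end{align}

\textbf{Step 1 (An extremal pair).} Let $\varphi(s)=s+1-e^{-s}$. Let $\lambda$ be the least nonnegative number such that
\begin{equation}\label{eq:modulus}
w(y)-w(x)\le\varphi\bigl(\lambda\dist(x,y)\bigr)\qquad\text{for all }x,y\in M .
\end{equation}
It is finite because $\varphi(s)\ge s$, and positive because $w$ is not constant. Since $\varphi'(0)=2$, we have $\Lambda:=\max|\grad w|_g\le2\lambda$.

In fact $\Lambda<2\lambda$. Otherwise take a unit-speed geodesic $c$ with $dw(c'(0))=2\lambda$. Then
\[
w(c(r/2))-w(c(-r/2))=2\lambda r+O(r^3),\qquad
\varphi(\lambda r)=2\lambda r-\tfrac12\lambda^2r^2+O(r^3),
\]
which contradicts \eqref{eq:modulus} for small $r>0$.

Take $\lambda_j\uparrow\lambda$ and pairs $(x_j,y_j)$ that violate \eqref{eq:modulus} with $\lambda_j$ in place of $\lambda$. If their distances tended to zero along a subsequence, we would get $\Lambda\ge2\lambda$. By compactness, equality therefore holds in \eqref{eq:modulus} at some pair $x\ne y$. Let $c:[0,r]\to M$ be a unit-speed minimizing geodesic from $x$ to $y$, and write
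\[
\sigma=\lambda r,\qquad \kappa=\lambda\varphi'(\sigma)=\lambda(1+e^{-\sigma}).
\]

\textbf{Step 2 (First and second variation).} For every smooth variation $c_\epsilon$ of $c$, the function
\[
\epsilon\longmapsto w(c_\epsilon(r))-w(c_\epsilon(0))-\varphi\bigl(\lambda\operatorname{length}(c_\epsilon)\bigr)
\]
is nonpositive and vanishes at $0$. It is smooth near $0$ even if $y$ is a cut point of $x$. The first variation gives $\grad w=\kappa c'$ at both endpoints.

Let $E$ be a parallel unit field normal to $c$, and take $c_\epsilon(s)=\exp_{c(s)}(\epsilon E(s))$. The length has first derivative $0$ and second derivative $-\int_0^r\sec(E,c')\,ds$, where $\sec$ is the sectional curvature. Thus
\[
\Hess w_y(E,E)-\Hess w_x(E,E)\le-\kappa\int_0^r\sec(E,c')\,ds .
\]
Prolonging $c$ by $\epsilon$ at each end gives instead
\[
\Hess w_y(c',c')-\Hess w_x(c',c')\le4\lambda^2\varphi''(\sigma)=-4\lambda^2e^{-\sigma}.
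\]
Add this to the preceding inequalities for $n-1$ orthonormal fields $E$. The left side becomes $\Delta w(y)-\Delta w(x)$. Since $|\grad w|_g=\kappa$ at both points, \eqref{eq:w2} shows that this difference is at least $-2a\kappa-n/\delta$. Hence
\begin{equation}\label{eq:twopoint}
4\lambda^2e^{-\sigma}+\kappa\int_0^r\Ric(c',c')\,ds\le2a\kappa+\frac n\delta .
\end{equation}

\textbf{Step 3 (Curvature along the geodesic).} Put $W=w\circ c$ and $\alpha=|A_{c'}c'|_g$, and let $\bar\alpha$ be the mean of $\alpha$ on $[0,r]$. By \eqref{eq:w1},
\[
W''+(W')^2\le2\lambda\alpha+1/\delta .
\]
The mean of $W''$ is zero, because $W'(0)=W'(r)=\kappa$. By Cauchy--Schwarz, the mean of $(W')^2$ is at least $(\varphi(\sigma)/r)^2\ge\lambda^2$. This gives the first inequality below. The second follows from \eqref{eq:ric} and Cauchy--Schwarz:
\begin{equation}\label{eq:mean}
\bar\alpha\ge\frac{\lambda^2-1/\delta}{2\lambda},\qquad
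\int_0^r\Ric(c',c')\,ds\ge r\,\bar\alpha(\bar\alpha-a).
\end{equation}

\textbf{Step 4 (Conclusion).} Suppose that $\lambda>16a$ and $\lambda^2>4n/\delta$. Then $\bar\alpha\ge3\lambda/8$, so
\[
\bar\alpha(\bar\alpha-a)\ge\tfrac38\cdot\tfrac5{16}\lambda^2\ge\tfrac19\lambda^2 .
\]
Insert this and \eqref{eq:mean} into \eqref{eq:twopoint}, use $\kappa\ge\lambda$ on the left, and divide by $\lambda^2$. We obtain $4e^{-\sigma}+\sigma/9\le(1+e^{-\sigma})/8+1/4$, that is,
\[
\tfrac{31}{8}e^{-\sigma}+\tfrac19\sigma\le\tfrac38 .
\]
But $\frac{31}8e^{-\sigma}\ge\frac19e^{3-\sigma}\ge\frac19(4-\sigma)$, so the left side is at least $\frac49>\frac38$. This contradiction shows that $\lambda\le\max\{16a,2\sqrt{n/\delta}\}$. The lemma follows from $\Lambda\le2\lambda$.
\end{proof}

\subsection{The depth estimate}

\begin{theorem}[Depth of the affine normal]\label{thm:depth}
Let $K\subset\R^{n+1}$ be an ovaloid and $p$ an interior point. Put
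\[
t=\sqrt{n+2}\;\cT(K,p),\qquad\Theta=8t+32t^2,\qquad q=1-\frac1{(1+8t)^2}.
\]
Then for every $x\in\partial K$,
\[
x+\frac{d(x)}{1+\Theta}\ \in\ p+q\,(K-p).
\]
\end{theorem}

\begin{proof}
Take $p=0$ and write $\cT=\cT(K,0)$. Note that $q=2\Theta/(1+2\Theta)$.

\textbf{Step 1 (Smooth boundary).} Put $\delta=1/(2+2\Theta)$. By \eqref{eq:JV}, Lemma~\ref{lem:grad} applies with $a=(n+2)\cT/2$. We have
\[
32a\cT=16t^2\le\Theta,\qquad
\bigl(4\cT\sqrt{n/\delta}\bigr)^2\le32t^2(1+\Theta)\le8t\Theta+32t^2\Theta=\Theta^2 .
\]
So every linear $\ell$ with $\ell\le1-\delta$ on $K$ satisfies
\[
\ell(V(x))\le\cT\,|\grad\ell(x)|_g\le\Theta\,(1-\ell(x)).
\]
The point in the statement is $z=(\Theta x+V(x))/(1+\Theta)$. Hence
\[
\ell(z)\le\frac{\Theta}{1+\Theta}=q(1-\delta).
\]
As this holds for all such $\ell$, the separation theorem gives $z\in qK$.

\textbf{Step 2 ($C^3$ boundary).} The gauge function of $K$ is $C^3$ away from $0$, and its square has positive definite Hessian there. Approximate its restriction to the unit sphere in $C^3$ by smooth functions, and extend them homogeneously. Close approximations are gauges of smooth ovaloids. The quantities $g$, $d$ and $V$ depend continuously on the derivatives of the gauge up to order three, so the tilts converge. The inclusion from Step~1 passes to the limit.
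\end{proof}

\section{Convergence analysis of YAND}\label{sec:conv}

\subsection{Preliminaries}

YAND with exact line search is the iteration
\begin{equation}\label{eq:yand}
x_{k+1}=x_k+\alpha_k\dAN(x_k),\qquad
\alpha_k\in\arg\min_{\alpha\ge0}f\bigl(x_k+\alpha\dAN(x_k)\bigr),
\end{equation}
stopped if it reaches $x^\star$. Write $K_x=\{y:f(y)\le f(x)\}$ and $\Omega=K_{x_0}$.

\begin{assumption}[Elliptic level sets]\label{ass}
The function $f$ is continuous and has a unique minimizer $x^\star$. For each $x\in\Omega\setminus\{x^\star\}$, the set $K_x$ is an ovaloid with defining function $f$.
\end{assumption}

For a convex $C^3$ function with a unique minimizer, this says only that formula \eqref{eq:AN} is defined throughout $\Omega\setminus\{x^\star\}$. Differentiability at $x^\star$ is not required. We set
\[
\cT_k=\cT(K_{x_k},x^\star),\qquad
\cT=\sup_{x\in\Omega\setminus\{x^\star\}}\cT(K_x,x^\star).
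\]
To pass from sets to function values we use quasar-convexity \cite{HSS}: for some $\gamma>0$,
\begin{equation}\label{eq:quasar}
\langle\nabla f(x),x-x^\star\rangle\ge\gamma\,\bigl(f(x)-f^\star\bigr)\qquad\text{on }\Omega\setminus\{x^\star\}.
\end{equation}
Every convex function satisfies \eqref{eq:quasar} with $\gamma=1$.

\subsection{Global linear convergence}

\begin{theorem}[Affine-invariant rate]\label{thm:main}
Under Assumption~\ref{ass} and \eqref{eq:quasar}, the iterates \eqref{eq:yand} satisfy
\[
f(x_{k+1})-f^\star\le q_k^{\gamma}\,\bigl(f(x_k)-f^\star\bigr),\qquad
q_k=1-\frac{1}{(1+8\sqrt{n+2}\,\cT_k)^2}.
\]
If $\cT<\infty$ and $0<\varepsilon<1$, then $f(x_k)-f^\star\le\varepsilon\,(f(x_0)-f^\star)$ as soon as
\[
k\ge\gamma^{-1}\bigl(1+8\sqrt{n+2}\,\cT\bigr)^2\log(1/\varepsilon).
\]
In particular, \eqref{eq:new} holds for convex $f$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:depth} to $K_{x_k}$ with $p=x^\star$. The search ray contains a point
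\begin{equation}\label{eq:zk}
z_k=x^\star+q_k(y_k-x^\star),\qquad y_k\in K_{x_k}.
\end{equation}
If $z_k=x^\star$, the step reaches the minimizer. Otherwise \eqref{eq:quasar} shows that
\[
s\longmapsto s^{-\gamma}\bigl(f(x^\star+s(y_k-x^\star))-f^\star\bigr)
\]
is nondecreasing on $(0,1]$. Therefore
\[
f(x_{k+1})-f^\star\le f(z_k)-f^\star\le q_k^\gamma\bigl(f(y_k)-f^\star\bigr)\le q_k^\gamma\bigl(f(x_k)-f^\star\bigr).
\]
The iteration count follows from $1-u\le e^{-u}$.
\end{proof}

\begin{remark}[Inexact searches and reparametrization]
A step that achieves a fraction $\theta$ of the exact decrease contracts the gap by the factor $1-\theta(1-q_k^\gamma)$. For convex $f$, the best step in $\{2^j:j\in\mathbb Z\}$ achieves $\theta=\frac12$, because the decrease is a concave function of the step.

Replacing $f$ by $\chi\circ f$, with $\chi$ smooth and $\chi'>0$, changes neither \eqref{eq:yand} nor the tilts. The theorem may thus be applied to any such reparametrization of $f$.
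\end{remark}

\subsection{Bounds on the tilt}

\begin{lemma}[Size of the tilt]\label{lem:size}
Let Assumption~\ref{ass} hold, and write $r=\|x-x^\star\|$.
\begin{itemize}
\item[(i)] If $f$ is $\mu$-strongly convex and $L$-smooth, and $\|\tau\|\le T$ on $\partial K_x$, then $\cT(K_x,x^\star)^2\le L(1+T^2)/\mu$.
\item[(ii)] If $K_x$ is an ellipsoid, then $\cT(K_x,x^\star)\le\sqrt2$. The tilt is zero if the centre is $x^\star$.
\item[(iii)] If $f$ is $C^3$ near $x^\star$ and $\nabla^2f(x^\star)\succ0$, then $\cT<\infty$, and $\cT(K_x,x^\star)=O(r)$ as $r\to0$.
\item[(iv)] Suppose that $f$ is $C^2$ near $x^\star$ and that, for some $\nu>2$, some $C\ge1$ and all small $r>0$,
\[
C^{-1}r^{\nu-2}I\preceq\nabla^2f(x)\preceq Cr^{\nu-2}I,\qquad\|D^3f(x)\|\le Cr^{\nu-3}.
\]
Then $\cT<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) At a point $y\in\partial K_x$, write $y-x^\star=v+he_{n+1}$ with $v$ tangent. Then $V=v+h\tau$, so $\|V\|^2\le(1+T^2)\|y-x^\star\|^2$. Now use $\nabla^2f\preceq LI$ and $m\ge\mu\|y-x^\star\|^2$.

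(ii) By Remark~\ref{rem:inv}, we may take the unit ball with defining function $\|y\|^2/2$ and an interior point $p$. Then $m=1-\langle p,y\rangle$ and $V=\langle p,y\rangle y-p$. Thus
\[
|V|_g^2=\frac{\|p\|^2-\langle p,y\rangle^2}{1-\langle p,y\rangle}\le1+\langle p,y\rangle\le2 ,
\]
and $V=0$ if $p=0$.

For (iii) and (iv) we use \eqref{eq:V}, where now $\beta(X)=\nabla^2f[x-x^\star,X]/m$. The function $x\mapsto|V(x)|_g$ is continuous on $\Omega\setminus\{x^\star\}$, so it suffices to estimate it near $x^\star$. Let $X$ be a $g$-unit tangent vector at $x$.

(iii) Here $m\asymp r^2$ and $\|X\|\asymp r$, so $\psi(X)=O(r)$. Since $\nabla^2f(x)(x-x^\star)=\nabla f(x)+O(r^2)$ and $X\perp\nabla f(x)$, also $\beta(X)=O(r)$. Finally, all points of $\partial K_x$ are at distance $\asymp r$ from $x^\star$.

(iv) Integrating the Hessian along the segment from $x^\star$ gives $m\asymp r^\nu$. Again $\|X\|\asymp r$, and both $\beta(X)$ and $\psi(X)$ are $O(1)$.
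\end{proof}

In case (iv), $f-f^\star\asymp r^\nu$ and $\|\nabla f\|^2=O(r^{2\nu-2})$. The PL inequality therefore fails in every affine coordinate system, and \eqref{eq:old} does not apply. For convex $f$, Theorem~\ref{thm:main} still gives a linear rate.

\subsection{Local quadratic convergence}

\begin{corollary}[Nondegenerate minimizers]\label{cor:quad}
Let Assumption~\ref{ass} hold, with $f$ of class $C^3$ near $x^\star$ and $\nabla^2f(x^\star)\succ0$. Then $f(x_k)-f^\star$ decreases $Q$-linearly from the first step, and
\[
\|x_{k+1}-x^\star\|=O(\|x_k-x^\star\|^2).
\]
In particular, this holds for every strongly convex $C^3$ function and every starting point.
\end{corollary}

\begin{proof}
The ratio $\langle\nabla f(x),x-x^\star\rangle/(f(x)-f^\star)$ is positive and continuous on $\Omega\setminus\{x^\star\}$, and it tends to $2$ at $x^\star$. So \eqref{eq:quasar} holds for some $\gamma>0$. Theorem~\ref{thm:main} and Lemma~\ref{lem:size}(iii) give linear convergence, and $r_k:=\|x_k-x^\star\|\to0$.

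Moreover $q_k\le16\sqrt{n+2}\,\cT_k=O(r_k)$, so \eqref{eq:zk} gives $\|z_k-x^\star\|=O(r_k^2)$. We have $f(x_{k+1})\le f(z_k)$, and $f(x)-f^\star\asymp\|x-x^\star\|^2$ near $x^\star$. Hence $r_{k+1}=O(r_k^2)$.
\end{proof}

\section{Can the rate be improved?}\label{sec:sharp}

\subsection{A matching lower bound}

\begin{theorem}[Sharpness in dimension and tilt]\label{thm:lower}
There are absolute constants $C,\vartheta_0>0$ with the following property. For every $n\ge1$ and $\vartheta\ge\vartheta_0$, there are a strongly convex function $f$ on $\R^{n+1}$ with Lipschitz gradient and a point $x_0\ne x^\star$ such that Assumption~\ref{ass} holds, $\cT\le\vartheta$, and the iterates \eqref{eq:yand} satisfy
\[
f(x_k)-f^\star\ge\exp\Bigl(-\frac{Ck}{n\vartheta^2}\Bigr)\bigl(f(x_0)-f^\star\bigr)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Together with Theorem~\ref{thm:main}, this determines the worst-case number of iterations on convex functions with $\cT\le\vartheta$. For $\vartheta\ge\vartheta_0$ and $\varepsilon\le\frac12$, it is $n\vartheta^2\log(1/\varepsilon)$ up to absolute constant factors. In the example, the level sets are nearly spheres with a rounded ridge along the equator, and the iterates zigzag across the ridge.

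\begin{proof}
All implied constants in this proof are absolute.

\textbf{Step 1 (Bodies of revolution).} For $(u,z)\in\R^n\times\R$ put $r=\|u\|$ and $s=z/r$. Let $Q$ be smooth, even and positive, equal to $\sqrt{1+s^2}$ for $|s|\ge2$, with $Q''>0$ and $P:=Q-sQ'>0$. Define
\[
f(u,z)=\tfrac12r^2Q(s)^2,\qquad f(0,z)=\tfrac12z^2 .
\]
This function is homogeneous of degree two and smooth away from $x^\star=0$. The $(r,z)$-block of its Hessian is
\[
(P,Q')^\top(P,Q')+QQ''\,(-s,1)^\top(-s,1),
\]
with determinant $Q^3Q''$. The other $n-1$ eigenvalues equal $QP$. Hence $f$ is strongly convex with Lipschitz gradient, Assumption~\ref{ass} holds, and
\[
G(s):=\log\det\nabla^2f=\log Q''+(n+2)\log Q+(n-1)\log P .
\]

All level sets are homothetic, so we work on $\{f=\frac12\}$, where $m=1$. Homogeneity gives $\nabla^2f(x)x=\nabla f(x)$ and $D^3f[x,\cdot,\cdot]=0$. Thus $\beta=0$ and $\psi=dG$ on tangent vectors, and \eqref{eq:V} becomes $V=-\grad G/(n+2)$.

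In $(r,z)$-coordinates a meridian is $\xi(s)=(1,s)/Q(s)$. It is $g$-orthogonal to the rotation orbits, and
\[
\xi'=(-Q',P)/Q^2,\qquad\nabla f(\xi)=(P,Q'),\qquad g(\xi',\xi')=Q''/Q .
\]
Consequently
\begin{equation}\label{eq:Vrev}
V=-\frac{QG'}{(n+2)Q''}\,\xi',\qquad
|V|_g=\frac{\sqrt{Q/Q''}}{n+2}\,
\Bigl|\frac{Q'''}{Q''}+(n+2)\frac{Q'}{Q}-(n-1)\frac{sQ''}{P}\Bigr| .
\end{equation}
For $|s|\ge2$, and on the axis, $V=0$.

\textbf{Step 2 (The ridge).} Let $\omega$ exceed a large absolute constant, and put
\[
b=n\omega,\qquad s_0=1/b,\qquad\epsilon=1/(n^2\omega).
\]
Define an even function $R$ by $R(0)=0$ and $R'(s)=\omega^{-1}\arctan(s/\epsilon)$. Then
\[
R''=\frac1{b^2(s^2+\epsilon^2)},\qquad|R'''|\le2b\,(R'')^{3/2},\qquad s^2R''\le1 .
\]
Fix a smooth even cutoff $\chi$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Take $Q=\sqrt{1+s^2}+\chi R$. On $[-2,2]$ we have $|R|+|R'|=O(1/\omega)$, and for $1\le|s|\le2$ we have $|R''|+|R'''|=O(1/\omega)$. Hence, on $[-2,2]$,
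\begin{equation}\label{eq:Qbounds}
Q\asymp1,\quad P\asymp1,\quad|Q'|\lesssim1,\quad Q''\gtrsim1,\quad s^2Q''\lesssim1,\quad|Q'''|\lesssim b\,(Q'')^{3/2}.
\end{equation}
By \eqref{eq:Vrev}, these bounds imply $\cT\lesssim\omega$. At the point $s_0$, where $s_0/\epsilon=n$, we also have
\begin{equation}\label{eq:s0}
Q(s_0)\ge1,\qquad\frac{\pi}{4\omega}\le Q'(s_0)\le\frac3\omega,\qquad Q''(s_0)\asymp1 .
\end{equation}

\textbf{Step 3 (Aiming the affine normal).} In this step $Q$, $P$ and $Q'$ in formulas are evaluated at $s_0$. Put $N=\nabla f(\xi(-s_0))=(P,-Q')$. Then
\[
\rho:=\langle N,\xi(s_0)\rangle=1-\frac{2s_0Q'}{Q}\in\Bigl[1-\frac6{n\omega^2},\,1\Bigr),\qquad
\langle N,\xi'(s_0)\rangle=-\frac{2PQ'}{Q^2}.
\]
So the direction $d=V-\xi(s_0)$ at $\xi(s_0)$ is orthogonal to $N$ exactly when
\[
V=-\frac{\rho Q^2}{2PQ'}\,\xi'(s_0).
\]
The coefficient here is $O(\omega)$. By \eqref{eq:Vrev} and \eqref{eq:s0}, the condition prescribes a value of $Q'''(s_0)$ of size $O(b)$. Let $\Gamma=O(b)$ be that value minus the present one.

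Fix a smooth $\zeta$ supported in $[-1,1]$ with $\zeta(y)=y^3/6$ near $0$. For $0<\eta<s_0$, add
\[
\Gamma\eta^3\,\zeta\bigl((|s|-s_0)/\eta\bigr)
\]
to the function $Q$. This produces the prescribed third derivative and leaves $Q,Q',Q''$ unchanged at $\pm s_0$. It changes $Q$ by $O(b\eta)$ in $C^2$ and changes $Q'''$ by $O(b)$. For small $\eta$ the bounds \eqref{eq:Qbounds} persist. Thus $\cT\le C_1\omega$ for an absolute constant $C_1$.

\textbf{Step 4 (The orbit).} Start at $x_0=\xi(s_0)$. The search line lies in the meridian plane, where it is the line $\langle N,\cdot\rangle=\rho$. It passes through $\rho\,\xi(-s_0)$, and the gradient there is $\rho N$. By strict convexity, exact line search returns this point. Symmetry and homogeneity then give $x_k=\rho^k\xi((-1)^ks_0)$. Hence
\[
f(x_k)=\rho^{2k}f(x_0)\ge\exp\bigl(-24k/(n\omega^2)\bigr)f(x_0).
\]
Taking $\omega=\vartheta/C_1$ completes the proof.
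\end{proof}

\subsection{Role of ellipticity}

Ellipticity at the iterates alone does not ensure convergence to a stationary point, even for smooth convex functions.

\begin{example}[Convergence to a nonstationary point]
On $\R^3\times\R$ consider $F(u,z)=\Phi(u)+z$ with $\Phi(u)=\|u\|^8$. A tangent vector $X$ with $u$-component $Y$ has $\psi(X)=\langle Y,\nabla\log\det\nabla^2\Phi\rangle$, and $\det\nabla^2\Phi$ is a constant multiple of $\|u\|^{18}$. Let $u=(r,0,0)$ with $r\ne0$, and normalize the affine normal by $\langle\nabla F,d\rangle=-1$. By \eqref{eq:ANinv} with $n=3$, its $u$-component is $(d_1,0,0)$ with $d_1=-9/(140r^7)$.

Exact line search solves $8(r_+^7-r^7)d_1=1$, so
\[
r_+^7=-\tfrac{17}{18}\,r^7 .
\]
The step size $(r_+-r)/d_1$ is at most $32r^8$, and by convexity so is the decrease of $F$. Starting from $r_0=\frac13$ and $z_0=0$, the total decrease is at most $32\cdot18\cdot3^{-8}<0.09$. The iterates stay in $\{z\ge-0.1\}$ and converge to a point with $u=0$.

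Now let $f=\Phi(u)+\chi(z)$, where $\chi$ is smooth and convex, has a unique minimizer, and equals $z$ for $z\ge-1$. The iterates for $f$ are the same. All of them are elliptic points, but $\|\nabla f\|=1$ at their limit.
\end{example}

\section{Separation from Newton's method}\label{sec:newton}

The Newton direction is also affine invariant, and it agrees with the affine normal on quadratics. It does, however, depend on how neighbouring level sets fit together. Failures of Newton's method with line search are known in other settings \cite{JT}. The next result shows that it can stall even when the tilt vanishes.

\begin{theorem}[No tilt bound for Newton's method]\label{thm:newton}
Let $n,k_0\ge1$ and $0<\eta<1$. There are a smooth function $f$ on $\R^{n+1}$ with $\nabla^2f\succ0$ and a point $x_0\ne x^\star$ such that:
\begin{itemize}
\item[(i)] all level sets above $f^\star$ are ellipsoids centred at $x^\star$, so $\cT=0$ and YAND terminates in one step;
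\item[(ii)] Newton's method with exact line search satisfies $f(x_{k_0})-f^\star\ge(1-\eta)(f(x_0)-f^\star)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1 (Functions with ellipsoidal level sets).} Call a smooth path $S(c)$ of symmetric matrices on $[0,\bar c]$, with $\bar c\ge1$, \emph{admissible} if
\[
S(c)=(c-c^2/4)I\ \text{ on }[0,1],\qquad S'\succ0,\qquad S''\prec0 .
\]
Continue $S''$ as a smooth negative definite function with small integral over $[\bar c,\infty)$. This extends the path to $[0,\infty)$ with $S'\succeq S'(\bar c)/2$.

Define $f(0)=0$, and for $x\ne0$ define $f(x)$ by $x^\top S(f(x))^{-1}x=1$. Near $0$ this is $2-2\sqrt{1-\|x\|^2}$, and elsewhere it is smooth by the implicit function theorem. Put $y=S^{-1}x$ and $\hat v=v-df(v)S'y$. Differentiating the defining equation twice gives
\begin{equation}\label{eq:implicit}
(y^\top S'y)\nabla f=2y,\qquad
(y^\top S'y)\nabla^2f[v,v]=2\hat v^\top S^{-1}\hat v-df(v)^2\,y^\top S''y .
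\end{equation}
So $\nabla^2f\succ0$. Part (i) follows from Lemma~\ref{lem:size}(ii) and Theorem~\ref{thm:main}.

\textbf{Step 2 (Prescribing the Newton direction).} Suppose that $\langle y,v\rangle<0$ and
\begin{equation}\label{eq:prescribe}
S'y=-\kappa\bigl(v+\langle y,v\rangle x\bigr)\qquad\text{for some }\kappa>0 .
\end{equation}
Since $\langle x,y\rangle=1$, we get $df(v)=-1/\kappa$ and $\hat v=-\langle y,v\rangle x$. Polarizing \eqref{eq:implicit} shows that $\nabla^2f[v,X]=0$ for all $X\perp y$. Hence $\nabla^2f\,v$ is parallel to $\nabla f$, and $v$ is a positive multiple of the Newton direction.

\textbf{Step 3 (Adding one slow step).} Suppose $S$ has been fixed on $[0,c]$, and let $f(x)=c$. Extend $S$ as in Step~1. Choose $\tilde x\ne x$ in the tangent hyperplane at $x$, so close to $x$ that $\tilde c=f(\tilde x)$ lies in $(c,c+\eta/k_0)$. Put $v=x-\tilde x$ and $\tilde y=S(\tilde c)^{-1}\tilde x$. Then $\langle\tilde y,v\rangle<0$, because $f(x)<f(\tilde x)$.

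The vector $-(v+\langle\tilde y,v\rangle\tilde x)$ has positive inner product with $\tilde y$. So some matrix $B\succ0$ maps $\tilde y$ to a positive multiple of it. After scaling, we may assume $B\prec S'(\tilde c)$.

Fix a smooth $\chi$ that vanishes on $[0,c]$ and equals $1$ near $\tilde c$. For $0<\epsilon<\tilde c-c$, take a smooth convex $\zeta_0$ that vanishes on $[0,\tilde c-\epsilon]$ and has $\zeta_0'(\tilde c)=1$. Then $0\le\zeta_0(\tilde c)\le\epsilon$. The function $\zeta=\zeta_0-\zeta_0(\tilde c)\chi$ vanishes on $[0,c]$ and satisfies
\[
\zeta(\tilde c)=0,\qquad\zeta'(\tilde c)=1,\qquad\zeta''\ge-\epsilon\max|\chi''| .
\]
On $[0,\tilde c]$, replace $S$ by $\tilde S=S-(S'(\tilde c)-B)\zeta$. For small $\epsilon$ we have $\tilde S''\prec0$, and therefore $\tilde S'\succeq\tilde S'(\tilde c)=B$. Thus $\tilde S$ is admissible. It agrees with $S$ on $[0,c]$ and at $\tilde c$, and \eqref{eq:prescribe} holds at $\tilde x$.

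For any extension of $\tilde S$, the Newton ray from $\tilde x$ passes through $x$ and is tangent to the level set there. Exact line search therefore maps $\tilde x$ to $x$.

\textbf{Step 4 (Iteration).} Start with $c=1$ and apply Step~3 $k_0$ times, each time to the point just constructed. Let $x_0$ be the last point. Then $f(x_0)<1+\eta$, while $k_0$ Newton steps lead to a point with value $1$. This proves (ii).
\end{proof}

\section{Conclusion}

On convex functions with elliptic level sets, the rate of YAND is controlled by the dimension and by one affine invariant of the level sets. For tilts above an absolute constant, the worst-case complexity is of exact order $n\cT^2\log(1/\varepsilon)$. Newton's method has no such guarantee, so the third-order term in the affine normal gives a provable advantage on this class.

Two questions remain open. The first is the sharp dependence on $n$ when the tilt is small. The second is whether a local version of Lemma~\ref{lem:grad} can give comparable rates for nonconvex level sets.

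\end{document}
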